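# A Direct Proof of Generalized Policy Improvement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized policy improvement (GPI) builds a policy by acting greedily on the largest of several estimated value functions. The main theorem of Barreto et al. says that, if the estimates are accurate to within $\epsilon$, the new policy falls short of each old one by at most $2\epsilon/(1-\gamma)$. We prove this in two displayed lines, using only the Bellman equation of a fixed policy. The argument adapts a classical single-policy device: the worst shortfall $L$ over all policies, states, and actions satisfies $L\le\gamma(L+2\epsilon)$. No operator is iterated and no limit is taken. The proof gives the smaller penalty $2\gamma\epsilon/(1-\gamma)$ and leads to a short proof of a sharper transfer bound for successor features. One two-state example attains both bounds.

## 1 Introduction

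An agent in reinforcement learning often has several policies at its disposal, each useful in different situations. A natural way to combine them is to estimate the value of every action under every policy and take the action with the highest estimate. Barreto et al. [3] call this rule *generalized policy improvement* (GPI). Their Theorem 1 shows that the resulting policy is nearly as good as all the original policies at once. Their Theorem 2 deduces a guarantee for transfer between tasks that differ only in their rewards.

The obstacle to a proof is that the policy responsible for the highest estimate changes from state to state, so the maximum of the value functions need not be the value function of any policy. The earlier proofs known to us handle this in two stages. They first establish a one-step inequality for the maximum, and then propagate it through time, by iterating a Bellman operator or summing along trajectories.

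In this paper we replace both stages with an inequality for a single number: the largest amount $L$ by which any old action value exceeds the corresponding new one. Since $L$ covers all the old policies, it does not matter which of them supplies the highest estimate. Bounding a worst-case loss in terms of itself is a classical idea for one policy [5, 12]. Our observation is that it proves the full GPI theorem once the policy index is included in the worst case.

## 2 Background and problem formulation

Consider a Markov decision process (MDP) with states $\mathcal S$, actions $\mathcal A$, dynamics $p(\cdot|s,a)$, bounded expected rewards $r(s,a)$, and discount $\gamma\in[0,1)$. The reader may take $\mathcal S$ and $\mathcal A$ to be finite. The proofs apply unchanged to general spaces, provided the dynamics, rewards, and policies are measurable.

The value functions of a policy $\pi:\mathcal S\to\mathcal A$ are

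$$
Q^\pi(s,a)=\mathrm E^\pi\Big[\sum_{t\ge0}\gamma^t r(S_t,A_t)\,\Big|\,S_0=s,\ A_0=a\Big],
\qquad V^\pi(s)=Q^\pi(s,\pi(s)).
$$

Both are bounded. A policy is optimal if it maximizes $V^\pi(s)$ at every $s$.

Separating the first term of the sum gives the Bellman equation $Q^\pi(s,a)=r(s,a)+\gamma\,\mathrm E[V^\pi(S')]$, where $S'\sim p(\cdot|s,a)$. When we subtract the equations of two policies $\mu$ and $\pi$, the reward cancels:

$$
Q^\mu(s,a)-Q^\pi(s,a)=\gamma\,\mathrm E\big[V^\mu(S')-V^\pi(S')\big]. \tag{1}
$$

Our problem is to compare the GPI policy with the policies it is built from. Identity (1) is the only fact about MDPs that this requires.

## 3 Successor features

This section is needed only for the transfer bound. Following [3], fix the dynamics, the discount, and features $\phi(s,a,s')\in\mathbb R^d$, and write $\phi(s,a)=\mathrm E[\phi(s,a,S')]$. A vector $\mathbf w_i\in\mathbb R^d$ defines a *task* $M_i$ with reward $r_i(s,a)=\phi(s,a)^\top\mathbf w_i$. A subscript on a value function indicates the task.

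The *successor features* of a policy, which extend Dayan's successor representation [8], are

$$
\psi^\pi(s,a)=\mathrm E^\pi\Big[\sum_{t\ge0}\gamma^t\phi(S_t,A_t)\,\Big|\,S_0=s,\ A_0=a\Big].
$$

Let $\|\cdot\|$ be the norm of the inner product, and assume that $\phi_{\max}=\sup_{s,a}\|\phi(s,a)\|$ is finite. By linearity and the triangle inequality,

$$
Q_i^\pi(s,a)=\psi^\pi(s,a)^\top\mathbf w_i,
\qquad
\|\psi^\pi(s,a)\|\le\frac{\phi_{\max}}{1-\gamma}. \tag{2}
$$

## 4 Guarantees for transfer

We first state the GPI theorem and then its consequence for successor features. Complete proofs are in Appendix A.

### 4.1 Generalized policy improvement

**Theorem 1 (Generalized Policy Improvement).** *Suppose that policies $\pi_1,\dots,\pi_n$ have estimates $\tilde Q^{\pi_i}$ with $|Q^{\pi_i}(s,a)-\tilde Q^{\pi_i}(s,a)|\le\epsilon$ for all $i,s,a$. Let $\pi$ be any policy with $\pi(s)\in\operatorname{argmax}_a\max_i\tilde Q^{\pi_i}(s,a)$. Then, for all $s$ and $a$,*

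$$
Q^\pi(s,a)\ge\max_i Q^{\pi_i}(s,a)-\frac{2\gamma\epsilon}{1-\gamma}, \tag{3}
$$

$$
V^\pi(s)\ge\max_i Q^{\pi_i}(s,a)-\frac{2\epsilon}{1-\gamma}. \tag{4}
$$

The hypotheses are those of [3, Theorem 1]. The conclusion there is (3) with $2\epsilon$ in place of $2\gamma\epsilon$, so (3) contains it. Inequality (4) is a by-product that we use in Section 4.2.

The argument is as follows. Let $L$ be the largest excess of any $Q^{\pi_i}$ over $Q^\pi$. At each state, the action chosen by $\pi$ has a value under *some* old policy that is within $2\epsilon$ of the best old value there. Its value under $\pi$ is lower by at most a further $L$. Hence $V^{\pi_i}-V^\pi\le L+2\epsilon$ for every $i$, and (1) turns this into $L\le\gamma(L+2\epsilon)$.

For comparison, the proof in [3] uses the Bellman operator $T^\pi$ and takes four steps:

1. It introduces $Q_{\max}=\max_iQ^{\pi_i}$ and $\tilde Q_{\max}=\max_i\tilde Q^{\pi_i}$ and shows that they differ by at most $\epsilon$.
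2. It derives the inequality $T^\pi\tilde Q_{\max}\ge\tilde Q_{\max}-(1+\gamma)\epsilon$.
3. It iterates this inequality, using the monotonicity of $T^\pi$ and its action on constants, and sums the errors.
4. It identifies the limit with $Q^\pi$ by contraction and converts back from $\tilde Q_{\max}$ to $Q_{\max}$.

We keep only the comparison of the greedy action with its competitors, which is part of the first two steps. Because that comparison is made against $Q^\pi$ from the start, there is nothing to propagate and no limit to identify.

### 4.2 Generalized policy improvement with successor features

Now suppose that the old policies are optimal for earlier tasks. Write $\pi_j^*$ for an optimal policy of $M_j$.

**Theorem 2.** *Let $M_1,\dots,M_n$ and a target task $M_i$ be as in Section 3. Suppose that $|Q_i^{\pi_j^*}(s,a)-\tilde Q_i^{\pi_j^*}(s,a)|\le\epsilon$ for all $s$, $a$, and $j\le n$. Let $\pi(s)\in\operatorname{argmax}_a\max_{j\le n}\tilde Q_i^{\pi_j^*}(s,a)$, and put $\delta=\phi_{\max}\min_{j\le n}\|\mathbf w_i-\mathbf w_j\|$. Then, for all $s$ and $a$,*

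$$
Q_i^{\pi_i^*}(s,a)-Q_i^\pi(s,a)\le\frac{2\gamma}{1-\gamma}\,(\gamma\delta+\epsilon). \tag{5}
$$

This contains [3, Theorem 2], whose right-hand side is $2(\delta+\epsilon)/(1-\gamma)$. One factor of $\gamma$ appears because the two action values share their first action. The task distance gains a second factor because GPI chooses the next action using the rewards of the target task.

## 5 An example attaining the bounds

Fix $\gamma\in[0,1)$ and $\delta,\epsilon\ge0$. Take two states, $x$ and $y$, and two actions. The action *go* always leads to $y$, and *stay* leaves the state unchanged. There is one old task, $\mathbf w_1=(0,\delta+2\epsilon)$, and the target is $\mathbf w_2=(\delta,\delta+2\epsilon)$. With the features in the table, $\phi_{\max}=1$ and $\|\mathbf w_2-\mathbf w_1\|=\delta$.

No reward in $M_1$ is positive and *go* earns zero, so we may take $\pi_1^*$ to be "always go". Its value in $M_2$ is $v=-\delta/(1-\gamma)$ at both states. The last two columns give its action values and the estimates we choose.

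| $(s,a)$ | $\phi$ | $r_1$ | $r_2$ | $Q_2^{\pi_1^*}$ | $\tilde Q_2^{\pi_1^*}$ |
|---|---|---|---|---|---|
| $(x,\text{go})$ | $(-1,0)$ | $0$ | $-\delta$ | $v$ | $v-\epsilon$ |
| $(x,\text{stay})$ | $(0,-1)$ | $-\delta-2\epsilon$ | $-\delta-2\epsilon$ | $v-2\epsilon$ | $v-\epsilon$ |
| $(y,\text{go})$ | $(-1,0)$ | $0$ | $-\delta$ | $v$ | $v$ |
| $(y,\text{stay})$ | $(1,0)$ | $0$ | $\delta$ | $v+2\delta$ | $v+2\delta$ |

The estimates are accurate to within $\epsilon$, and "always stay" is a GPI policy $\pi$ for them. It satisfies

$$
V_2^\pi(x)=Q_2^\pi(x,\text{stay})=v-\frac{2\epsilon}{1-\gamma}.
$$

Thus (3) is an equality at $(x,\text{stay})$, and (4) is an equality at $(x,\text{go})$.

In $M_2$ it is optimal to go at $x$ and stay at $y$, since this collects the largest possible reward at every time. The value of this policy at $x$ is $v+2\gamma\delta/(1-\gamma)$. By (1),

$$
Q_2^{\pi_2^*}(x,\text{stay})-Q_2^\pi(x,\text{stay})=\frac{2\gamma}{1-\gamma}(\gamma\delta+\epsilon),
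$$

which is equality in (5). Hence none of the three bounds can be improved as a function of $\gamma$, $\delta$, and $\epsilon$.

## 6 Related work

The closest arguments to ours concern a single policy. Singh and Yee [12] bound the loss of a policy that is greedy for an approximately optimal value function by examining the state of largest loss. Bertsekas and Tsitsiklis [5, Section 6.2] analyze a step of approximate policy iteration by bounding the largest deterioration in terms of itself. We take this device from them. Their results are not used here, and they do not directly give Theorem 1, since $\max_iQ^{\pi_i}$ need not be a value function. The constant $2\gamma\epsilon/(1-\gamma)$ is also familiar for a single policy; see [10, Lemma C.4] for a recent instance.

Improvement over several exactly evaluated policies predates GPI, notably in the parallel rollout and policy switching of Chang, Givan, and Chong [6]. Cheng, Kolobov, and Agarwal [7] give a short finite-horizon analysis of such rules. They prove a one-step inequality for $\max_iV^{\pi_i}$ and then apply the performance difference lemma. Zhao and Li [14] likewise use a telescoping argument for exact policy switching. These proofs have the two stages described in the introduction. Ours needs no summation along trajectories and includes the approximation error.

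Other work enlarges the scope of GPI. Barreto et al. [4] allow rewards outside the span of the features, using the original GPI theorem as an ingredient. Thakoor et al. [13] treat certain non-Markov policies, Alegre et al. [2] strengthen the transfer guarantee by adding model-based lookahead, and Nikulski et al. [11] allow the dynamics to change. Theorem 2 keeps the original policy and setting and determines the best constants.

Finally, the first step in our proof of Theorem 2 applies the Cauchy–Schwarz inequality to a difference of feature expectations. This is a standard idea; compare Abbeel and Ng [1] and, for transfer between reward weights, Mehta et al. [9]. It takes the place of the two Bellman recursions in [3, Lemma 1].

## 7 Conclusion

The GPI theorem follows from the definition of the greedy action and one subtraction of Bellman equations. Once the worst-case gap ranges over policies as well as states and actions, the proof for many policies is no harder than the proof for one. The same calculation leads to the optimal constants in both theorems of [3].

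## References

[1] P. Abbeel and A. Y. Ng. Apprenticeship learning via inverse reinforcement learning. *ICML*, 2004.

[2] L. N. Alegre, A. L. C. Bazzan, A. Nowé, and B. C. da Silva. Multi-step generalized policy improvement by leveraging approximate models. *NeurIPS*, 2023.

[3] A. Barreto, W. Dabney, R. Munos, J. J. Hunt, T. Schaul, H. van Hasselt, and D. Silver. Successor features for transfer in reinforcement learning. *NIPS*, 2017. arXiv:1606.05312.

[4] A. Barreto et al. Transfer in deep reinforcement learning using successor features and generalised policy improvement. *ICML*, 2018. arXiv:1901.10964.

[5] D. P. Bertsekas and J. N. Tsitsiklis. *Neuro-Dynamic Programming*. Athena Scientific, 1996.

[6] H. S. Chang, R. Givan, and E. K. P. Chong. Parallel rollout for online solution of partially observable Markov decision processes. *Discrete Event Dynamic Systems*, 14, 2004.

[7] C.-A. Cheng, A. Kolobov, and A. Agarwal. Policy improvement via imitation of multiple oracles. *NeurIPS*, 2020. arXiv:2007.00795.

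[8] P. Dayan. Improving generalization for temporal difference learning: the successor representation. *Neural Computation*, 5, 1993.

[9] N. Mehta, S. Natarajan, P. Tadepalli, and A. Fern. Transfer in variable-reward hierarchical reinforcement learning. *Machine Learning*, 73, 2008.

[10] P. Nanda and Z. Chen. Natural policy gradient as doubly smoothed policy iteration: a Bellman-operator framework. arXiv:2605.10671, 2026.

[11] E. Nikulski, Y. Habib, V. Gomez, A. Jonsson, R. Moreno-Bote, and J. Segovia-Aguas. Robust successor features. arXiv:2609.31016, 2026.

[12] S. P. Singh and R. C. Yee. An upper bound on the loss from approximate optimal-value functions. *Machine Learning*, 16:227–233, 1994.

[13] S. Thakoor, M. Rowland, D. Borsa, W. Dabney, R. Munos, and A. Barreto. Generalised policy improvement with geometric policy composition. *ICML*, 2022. arXiv:2206.08736.

[14] Z. Zhao and S. Li. Is per-agent policy composition safe? Rethinking successor-feature transfer in cooperative multi-agent reinforcement learning. arXiv:2608.11658, 2026.

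## A Proofs of theoretical results

**Theorem 1 (restated).** *If $|Q^{\pi_i}-\tilde Q^{\pi_i}|\le\epsilon$ for all $i\le n$ and $\pi(s)\in\operatorname{argmax}_a\max_i\tilde Q^{\pi_i}(s,a)$, then, for all $i,s,a$,*

$$
Q^{\pi_i}(s,a)-Q^\pi(s,a)\le\frac{2\gamma\epsilon}{1-\gamma},
\qquad
Q^{\pi_i}(s,a)-V^\pi(s)\le\frac{2\epsilon}{1-\gamma}.
$$

*Proof.* Let $L=\sup_{i,s,a}\,[Q^{\pi_i}(s,a)-Q^\pi(s,a)]$, which is finite. For all $i,s,a$,

$$
Q^{\pi_i}(s,a)\;\le\;\max_j\tilde Q^{\pi_j}(s,\pi(s))+\epsilon\;\le\;V^\pi(s)+L+2\epsilon. \tag{6}
$$

The first inequality holds because $Q^{\pi_i}\le\tilde Q^{\pi_i}+\epsilon$ and $\pi$ is greedy. The second holds because $\tilde Q^{\pi_j}\le Q^{\pi_j}+\epsilon\le Q^\pi+L+\epsilon$ for every $j$. By (1), and by (6) at the pair $(S',\pi_i(S'))$,

$$
Q^{\pi_i}(s,a)-Q^\pi(s,a)\;=\;\gamma\,\mathrm E\big[V^{\pi_i}(S')-V^\pi(S')\big]\;\le\;\gamma(L+2\epsilon).
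$$

Hence $L\le\gamma(L+2\epsilon)$, that is, $L\le2\gamma\epsilon/(1-\gamma)$. This is the first claim, and substituting it in (6) gives the second. ∎

**Theorem 2 (restated).** *If $|Q_i^{\pi_j^*}-\tilde Q_i^{\pi_j^*}|\le\epsilon$ for all $j\le n$, $\pi(s)\in\operatorname{argmax}_a\max_{j\le n}\tilde Q_i^{\pi_j^*}(s,a)$, and $\delta=\phi_{\max}\min_{j\le n}\|\mathbf w_i-\mathbf w_j\|$, then, for all $s,a$,*

$$
Q_i^{\pi_i^*}(s,a)-Q_i^\pi(s,a)\le\frac{2\gamma}{1-\gamma}(\gamma\delta+\epsilon).
$$

*Proof.* Let $j$ attain the minimum in $\delta$, and write $\mu=\pi_i^*$ and $\nu=\pi_j^*$. For a state $s$, put $\Delta=\psi^\mu(s,\mu(s))-\psi^\nu(s,\nu(s))$. Since $\nu$ is optimal in $M_j$, we have $\Delta^\top\mathbf w_j\le0$. So, by (2) and the Cauchy–Schwarz inequality,

$$
V_i^\mu(s)-V_i^\nu(s)=\Delta^\top\mathbf w_i\le\Delta^\top(\mathbf w_i-\mathbf w_j)\le\frac{2\delta}{1-\gamma}.
$$

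This holds at every state. Using (1), and then the second claim of Theorem 1 in the task $M_i$, we get

$$
V_i^\mu(s)=Q_i^\mu(s,\mu(s))\le Q_i^\nu(s,\mu(s))+\frac{2\gamma\delta}{1-\gamma}\le V_i^\pi(s)+\frac{2(\gamma\delta+\epsilon)}{1-\gamma}.
$$

Applying (1) to $\mu$ and $\pi$ gives the result. ∎
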